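# The Intrinsic Complexity of Pattern Languages and Wiehagen's Class: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma showed that Angluin's pattern languages, Wiehagen's self-referential class, and the final segments of the natural numbers are equivalent under strong reduction for identification in the limit from text. A short proof of this theorem is given. It rests on the observation that, in each of the three classes, a language can be recovered from a greatest common divisor of numbers attached to its elements.

One pair of operators then yields all the reductions. The proof needs no learning algorithm for patterns and never tests two patterns for equivalence or inclusion. From recursion theory it uses only a universal function and the s-m-n theorem.

## 1 Introduction

Jain and Sharma [7], following work on function learning by Freivalds, Kinber, and Smith [4], compared the difficulty of learning classes of languages by means of reductions. The result singled out in their abstract and conclusion concerns two very different classes. One is *PATTERN*, the pattern languages of Angluin [1]. The other is *WIEHAGEN*, the languages whose least element is a grammar for the language [13]. They proved that both are strongly equivalent to *COINIT*, the class of final segments of the natural numbers [7, Theorems 4–6]. The present paper gives a simpler proof of this equivalence.

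A small example shows the idea. Over the alphabet $\{a,b\}$, consider only the patterns

$$v_1,\qquad v_1v_2,\qquad av_1,\qquad v_1v_1,$$

and give them the primes $2,3,5,7$. Label each string with the product of the primes of the patterns that generate it. Thus $aa$ has label $210$ and $ab$ has label $30$. The labels of the strings generated by $av_1$ have greatest common divisor $30$. Conversely, the strings whose labels are multiples of $30$ are exactly those generated by $av_1$.

So the greatest common divisor of the labels seen so far can only decrease as data arrive, and its final value determines the language. The least element seen so far behaves in the same way for *COINIT* and *WIEHAGEN*. The labelling extends to all patterns, because a string is generated by only finitely many of them, up to the names of variables.

We next compare this with earlier work. The proof in [7] builds four pairs of operators. Its central step, the reduction of *PATTERN* to *COINIT*, requires

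1. an indexing of the pattern languages without repetitions, obtained from Angluin's canonical patterns;
2. an ordering of that indexing compatible with inclusion, obtained from her theorem that inclusion is decidable for patterns of equal length; and
3. a version of her learning algorithm whose conjectures never increase in that ordering.

Here all three are replaced by one divisibility identity, equation (1) below, whose proof takes two lines. The proof in [7] also applies Case's operator recursion theorem [3]. We use a single self-application instead, which is the diagonal step from the proof of Kleene's recursion theorem (see [11]).

The ingredients have precedents. Lemma 1 puts the operators of [7] into a common form. Jain, Kinber, and Wiehagen [8] gave structural characterizations of degrees of intrinsic complexity, and the lemma is an elementary sufficient condition in their spirit. The finiteness property of patterns is due to Angluin [1, 2]. Equation (1) is an arithmetical form of the familiar device of intersecting all consistent hypotheses. That device appears in the closure algorithm studied by Helmbold, Sloan, and Warmuth [6], and more recently in work of Kleinberg and Mullainathan [9] and of Kleinberg and Wei [10]. Learning an ideal of the integers by greatest common divisors is also standard; see Stephan and Ventsov [12] for the learning of ideals. The contribution here is to use these ideas to remove items 1–3 from the proof.

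Section 2 fixes notation and Section 3 recalls the reductions. Section 4 contains the entire proof.

## 2 Notation and Preliminaries

We write $N=\{0,1,2,\ldots\}$ and $N^+=N-\{0\}$, and we fix a computable pairing bijection $\langle\cdot,\cdot\rangle$. Computable functions are total unless called partial. The image of a set $S$ under a function $h$ is $h(S)$.

Let $\varphi$ be any acceptable programming system. It has a partial computable universal function and satisfies the *s-m-n theorem* [11]: for each partial computable $\psi$ there is a computable $s$ with $\varphi_{s(y)}(x)=\psi(y,x)$ for all $x,y$. The domain of $\varphi_i$ is $W_i$. Such a set is a *language*, and $i$ is a *grammar* for it. The finite set $W_{i,n}$ consists of those $x\le n$ on which program $i$ halts in fewer than $n$ steps.

**Definition 1** (Gold [5]) A *text* is an infinite sequence $T$ over $N\cup\{\#\}$. Its first $n$ entries form $T[n]$. The *content* of a sequence is the set of numbers occurring in it, and $T$ is a text *for* its content.

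Fix a nonempty finite alphabet $C$ and variables $v_1,v_2,\ldots$ outside $C$. A *pattern* $w$ is a nonempty string of letters and variables. Its language $L(w)$ consists of the strings obtained by replacing each variable, consistently throughout $w$, by a nonempty string over $C$. We identify $C^*$ with $N$ through any computable bijection, and $|x|$ denotes the length of the string $x$.

**Definition 2**

(a) $\mathit{COINIT}=\{\{x\mid x\ge n\}\mid n\in N\}$.

(b) $\mathit{WIEHAGEN}=\{L\mid L\ne\emptyset \text{ and } L=W_{\min(L)}\}$.

(c) $\mathit{PATTERN}=\{L(w)\mid w\text{ is a pattern}\}$.

## 3 Weak and Strong Reductions

An *operator* is an algorithm that reads a sequence over $N\cup\{\#\}$ and appends a finite block to its output after each entry. Every infinite input must produce an infinite output. These are the enumeration operators of [7].

**Definition 3** [7] Operators $\Theta,\Psi$ *weakly reduce* a class $\mathcal L$ to a class $\mathcal L'$ if the following hold for every $L\in\mathcal L$ and every text $T$ for $L$.

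(a) $\Theta(T)$ is a text for some $L'\in\mathcal L'$.

(b) Whenever a sequence $G$ of grammars converges to a grammar for $L'$, the sequence $\Psi(G)$ converges to a grammar for $L$.

Here a sequence *converges* to $g$ if all but finitely many of its entries equal $g$. The reduction is *strong* if $L'$ depends only on $L$, and not on $T$. We write $\mathcal L\le^{\mathbf{TxtEx}}_{\mathrm{strong}}\mathcal L'$ if a strong reduction exists, and $\mathcal L\equiv^{\mathbf{TxtEx}}_{\mathrm{strong}}\mathcal L'$ if one exists in each direction.

## 4 Results

Section 4.1 constructs the operators, and Section 4.2 applies them to the three classes.

### 4.1 Reduction by Greatest Common Divisors

Consider two properties that a class of nonempty languages may have.

**(A)** There are computable $h:N\to N^+$ and $d:N\to N$ such that, for each $L$ in the class, $d(\gcd h(L))$ is a grammar for $L$.

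**(B)** There is a computable $\ell:N\to N$, taking every positive value, such that the class contains $\{x\mid \ell(x)\ge k\}$ for each $k\ge1$.

**Lemma 1** *If $\mathcal L$ has (A) and $\mathcal L'$ has (B), then $\mathcal L\le^{\mathbf{TxtEx}}_{\mathrm{strong}}\mathcal L'$.*

PROOF. After reading $T[n]$, for $n\ge1$, the operator $\Theta$ outputs $\#$. If $T[n]$ has nonempty content, it also computes

$$k_n=\gcd h(\mathrm{content}(T[n]))$$

and lists all $x\le n$ with $\ell(x)\ge k_n$. The operator $\Psi$ maps $g_0,g_1,\ldots$ to $d(m_0),d(m_1),\ldots$, where

$$m_n=\min\bigl(\{n\}\cup \ell(W_{g_n,n})\bigr)$$

and any entry $\#$ is read as $0$.

Let $T$ be a text for $L\in\mathcal L$. Put $k=\gcd h(L)$ and $L'=\{x\mid\ell(x)\ge k\}$. Then $L'$ belongs to $\mathcal L'$ and depends only on $L$.

Once defined, the $k_n$ form a nonincreasing sequence of positive multiples of $k$. Their final value divides $h(x)$ for every $x\in L$, so it is $k$. Hence $\Theta$ lists only members of $L'$ and eventually lists each of them. That is, $\Theta(T)$ is a text for $L'$.

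Now suppose $g_0,g_1,\ldots$ converges to a grammar for $L'$, and choose $x$ with $\ell(x)=k$. For all large $n$ we have $n\ge k$ and $x\in W_{g_n,n}\subseteq L'$, so $m_n=k$. The output of $\Psi$ therefore converges to $d(k)$, which is a grammar for $L$. ∎

### 4.2 Equivalence of the Three Classes

**Theorem 1** (Jain and Sharma [7])

$$\mathit{COINIT}\equiv^{\mathbf{TxtEx}}_{\mathrm{strong}}\mathit{PATTERN}\equiv^{\mathbf{TxtEx}}_{\mathrm{strong}}\mathit{WIEHAGEN}.$$

PROOF. All three classes consist of nonempty languages. By Lemma 1 it suffices to check (A) and (B) for each.

***COINIT.*** For (A), take $h(x)=2^x$, so that $\gcd h(L)=2^{\min(L)}$. By s-m-n, let $d(k)$ be a grammar for $\{x\mid 2^x\ge k\}$. For (B), take $\ell(x)=x$.

***PATTERN.*** By renaming variables, we need only consider patterns $w$ whose variables are among $v_1,\ldots,v_{|w|}$. There are finitely many of each length. List them effectively by length as $w_0,w_1,\ldots$; it does not matter that a language may occur more than once. Let $q_0,q_1,\ldots$ be the primes in increasing order, and put

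$$h(x)=\prod_{i\,:\,x\in L(w_i)}q_i ,$$

an empty product being $1$. If a pattern generates $x$, then the pattern and all strings substituted into it have length at most $|x|$. So the product is finite, and exhaustive search computes it.

Let $L=L(w_j)$ and $k=\gcd h(L)$. Then

$$L=\{x\mid k\text{ divides }h(x)\}.\tag{1}$$

Indeed, $k$ divides $h(x)$ for every $x\in L$. Conversely, $q_j$ divides every member of $h(L)$, and hence divides $k$. So if $k$ divides $h(x)$, then $q_j$ divides $h(x)$, which means that $x\in L(w_j)$.

Thus (A) holds with $d(k)$ a grammar, obtained by s-m-n, for the right side of (1). For (B), take $\ell(x)=|x|$: the strings of length at least $k$ form the language $L(v_1v_2\cdots v_k)$.

***WIEHAGEN.*** For (A), take $h(x)=2^x$ again, with $d(2^m)=m$ and $d=0$ elsewhere. For (B), use s-m-n to obtain a computable $s$ such that

$$\varphi_{s(\langle u,n\rangle)}(x)=\begin{cases}n,&\text{if }\varphi_u(\langle u,n\rangle)\text{ is defined and at most }x;\\ \text{undefined},&\text{otherwise.}\end{cases}$$

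Fix $u$ with $\varphi_u=s$. For $e=s(\langle u,n\rangle)$, the function $\varphi_e$ has domain $\{x\mid x\ge e\}$ and takes the value $n$ there. Hence $W_e\in\mathit{WIEHAGEN}$, and different $n$ give different $e$.

Run through $n=0,1,\ldots$ and keep each $e$ that exceeds all earlier ones. This gives an infinite computable sequence $e_1<e_2<\cdots$. Let $\ell(x)$ be the number of its terms that are at most $x$. Then $\ell$ is computable, and for every $k\ge1$ we have $\ell(e_k)=k$ and $\{x\mid\ell(x)\ge k\}=W_{e_k}\in\mathit{WIEHAGEN}$. ∎

## 5 Conclusion

The strong equivalence of *COINIT*, *PATTERN*, and *WIEHAGEN* was derived from one pair of operators. The proof holds for every acceptable programming system and every nonempty finite alphabet, including an alphabet of one letter.

The saving comes from the fact that a reduction must recover a grammar for a pattern language, but need not find a pattern for it. Equation (1) supplies the grammar without choosing among the consistent patterns. For the same reason, the argument applies to any family $L_0,L_1,\ldots$ of nonempty languages for which $\{i\mid x\in L_i\}$ is finite and can be computed from $x$ as a complete list. Every such family has (A), and so is strongly reducible to each of the three classes.
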